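# Frozen Atoms: The Exact Rate of Line-Search Frank–Wolfe for Kernel Quadrature

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Frank–Wolfe quadrature with line search, which builds a weighted set of $n$ nodes by greedily reducing its maximum mean discrepancy from a target. In a finite-dimensional kernel space this method converges exponentially, as does its Bayesian version, which re-optimizes the weights. In infinite dimensions only the Monte Carlo bound $O(n^{-1/2})$ was known. We prove that the exponent $1/2$ cannot be improved for any continuous target, for any of the usual kernels, however the nodes are selected. For periodic Matérn kernels of order below one, including the Laplace kernel in every dimension, and smooth positive densities, the error is $\Theta(n^{-1/2})$ at every $n$. It remains $\Theta(n^{-1/2})$ after optimal reweighting, so these nodes are polynomially worse for Bayesian quadrature than random ones. The cause is a threshold. With Sobolev smoothness $s$ in dimension $d$, the schedule $\omega/(t+\omega)$ beats Monte Carlo exactly when $\omega>d/(2s+d)$, and line search tunes itself to this critical value.

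## 1 Introduction

Many tasks in machine learning require replacing a distribution by a few weighted points. Kernel herding (Welling, 2009; Chen et al., 2010) does so greedily. Bach et al. (2012) identified it as the Frank–Wolfe method with step $1/(t+1)$ and proposed using a line search instead. In a finite-dimensional reproducing kernel Hilbert space (RKHS), this improves the error from $O(1/n)$ to $e^{-\Omega(n)}$. Briol et al. (2015) used the same nodes with optimal weights to obtain exponential rates for Bayesian quadrature.

However, the Gaussian, Matérn and Laplace kernels have infinite-dimensional spaces, where the hypothesis behind these rates fails (Bach et al., 2012, Proposition 2). The remaining guarantee is $O(n^{-1/2})$, which independent sampling also achieves. Bach et al. noted that this theory does not distinguish the two step rules, although their experiments do. Three obstacles stand in the way of the true rate.

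(i) Accurate $n$-point rules exist, so a lower bound cannot come from sparsity alone.

(ii) The steps depend on the whole past, and a bound at every $n$ must exclude occasional bursts of fast progress.

(iii) Bayesian quadrature discards the Frank–Wolfe weights, so its analysis needs information about where the nodes lie.

This leaves the following question.

> *In an infinite-dimensional RKHS, is Frank–Wolfe quadrature with line search faster than Monte Carlo, with or without optimal reweighting?*

We answer it in the negative.

- For (i), we show that fast convergence would force steps too short to remove the weight of the earliest nodes.
- For (ii), we pass to the Fenchel dual and use a maximum principle to control the high frequencies of the dual iterate. This shows that the earliest nodes account for the whole error, up to a constant.
- For (iii), we prove that a heavy node repels all later nodes. No choice of weights can repair the resulting hole.

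### 1.1 Related Works

**Frank–Wolfe quadrature.** The $O(n^{-1/2})$ bound goes back to Dunn (1980) and Jones (1992). Tsuji et al. (2022) and Pronzato (2023) analyze and compare variants. Wirth et al. (2023) prove an $O(1/n)$ error for prescribed steps and a uniform target on the circle, and observe numerically that line search is slower. Denktaş (2026) also treats equal weights on the circle. Grünewälder (2022) constructs a kernel for which equal-weight herding misses the $1/n$ rate. We know of no earlier matching lower bound for line search with a standard kernel, or for its reweighted version.

**Lower bounds for Frank–Wolfe.** Jaggi (2013) gives a worst-case bound using orthogonal atoms. Canon and Cullum (1968) and Wolfe (1970) show that line search is slow on a polytope when the optimum lies in a proper face. Their idea, that fast convergence makes the steps summable, underlies Theorem 6(a).

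**Optimal weights and greedy points.** The best possible error for Sobolev smoothness $s$ is of order $n^{-s/d}$ (Novak, 1988). Random nodes with optimal weights attain it up to logarithms (Ehler et al., 2019). Methods that re-optimize the weights before choosing each node (Huszár and Duvenaud, 2012; arXiv:2612.30488) generate different nodes and are not subject to our bounds. Lemma 9 adapts Nirenberg's difference-quotient method. Lemma 11 adapts the potential-theoretic approach to point separation of Dahlberg (1978); see Bilyk et al. (2026) for separation of greedy points with singular kernels.

### 1.2 Notations

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of a Hilbert space $\mathcal H$, and $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. The relation $A\lesssim B$ means $A\le CB$, and $A\asymp B$ means both directions. Constants may depend on the kernel, the target and the parameter of the step rule. They never depend on the iteration.

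## 2 Background

### 2.1 Kernel Quadrature

Let $\phi:\mathcal X\to\mathcal H$ be bounded, and let $\mu$ lie in the closed convex hull of $\phi(\mathcal X)$. Set
$$R=\operatorname{diam}\phi(\mathcal X),\qquad \sigma=\inf_x\|\phi(x)-\mu\|.$$
In kernel quadrature, $\phi(x)=k(x,\cdot)$ and $\mu=\int\phi\,dP$ is the mean embedding of the target $P$.

**Definition 1 (Quadrature Errors).** For a probability measure $Q_n$ on nodes $x_1,\dots,x_n$, let
$$e_n=\Big\|\mu-\int\phi\,dQ_n\Big\|,\qquad e_n^\star=\min_{a\in\mathbb R^n}\Big\|\mu-\sum_{i=1}^na_i\phi(x_i)\Big\|.$$

The first quantity is the maximum mean discrepancy. The second is the worst-case error, and the posterior standard deviation, of Bayesian quadrature on the same nodes.

### 2.2 Examples of the Underlying Kernels

For $s>d/2$, a *Sobolev kernel* is a translation-invariant kernel with Fourier transform
$$\lambda(\xi)=(b^2+4\pi^2|\xi|^2)^{-s}.$$
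On $\mathbb R^d$ we take $b>0$. On $\mathbb T^d$ we take $\xi\in\mathbb Z^d$ and $b\ge0$, with $\lambda(0)=1$ if $b=0$. Throughout,
$$\alpha=2s-d,\qquad \kappa=\frac d{2s+d},\qquad\theta=\frac{\alpha}{4s}.$$
For $b>0$ these are the Matérn kernels of order $\alpha/2$, and $\alpha=1$ gives the Laplace kernel. The case $d=1$, $b=0$ gives the kernels in the experiments of Bach et al. (2012), up to an additive constant that does not affect the iterates.

Our sharpest results use the following condition.

**Assumption 2 (Rough Kernel, Regular Target).** The kernel is a Sobolev kernel on $\mathbb T^d$ with $0<\alpha<2$, and $P$ has a positive $C^2$ density $p$.

## 3 Main Algorithm

### 3.1 Primal Form: Greedy Convex Combinations

> **Algorithm 1 (Frank–Wolfe Quadrature).**
> 1. Pick any $x_1$ and set $Q_1=\delta_{x_1}$.
> 2. For $t=1,2,\dots$, choose $x_{t+1}\in\mathcal X$ and $\gamma_t\in[0,1]$, and set $Q_{t+1}=(1-\gamma_t)Q_t+\gamma_t\delta_{x_{t+1}}$.

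Write $g_t=\int\phi\,dQ_t$, $r_t=\mu-g_t$ and $D_t=\|\phi(x_{t+1})-g_t\|$. Given $x_{t+1}$, let $\gamma_t^*$ be the step in $[0,1]$ that minimizes $e_{t+1}$, with $\gamma^*_t=0$ if $D_t=0$.

**Definition 3 (Selection Rules).** A run *does not overshoot* if $\gamma_t\le\gamma_t^*$ for all $t$, whatever its nodes. We also consider three standard rules.

- **(L) Line search.** The node $x_{t+1}$ maximizes $\langle r_t,\phi(x)\rangle$, and $\beta\gamma_t^*\le\gamma_t\le\gamma_t^*$ for a fixed $\beta\in(0,1]$. Exact line search is $\beta=1$.
- **(G) Joint search.** The pair $(x_{t+1},\gamma_t)$ minimizes $e_{t+1}$. Here we set $\beta=1$.
- **(O) Open loop.** The node is chosen as in (L), and $\gamma_t=\omega/(t+\omega)$ for a fixed $\omega>0$. Kernel herding is $\omega=1$.

Ties are broken arbitrarily. Rules (L) and (G) do not overshoot.

### 3.2 Reformulation: Dual Subgradient Descent

By Fenchel duality, $\frac12\|\mu-g\|^2=\sup_w\{\langle w,\mu-g\rangle-\frac12\|w\|^2\}$. Minimizing the linear term over convex combinations $g$ gives $-J(w)$, where
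$$J(w)=\sup_x\langle w,\phi(x)-\mu\rangle\ge0 .$$
Fix $t_0$ such that $\gamma_t<1$ for $t\ge t_0$, and define
$$T_t=\prod_{t_0\le i<t}\frac1{1-\gamma_i},\qquad \eta_t=T_{t+1}-T_t=\gamma_tT_{t+1},\qquad w_t=T_tr_t .$$
Then
$$w_{t+1}=w_t-\eta_t\big(\phi(x_{t+1})-\mu\big),\qquad T_{t+1}Q_{t+1}=T_tQ_t+\eta_t\delta_{x_{t+1}}. \tag{1}$$
Under (L) and (O), the first identity is subgradient descent on $J$. The second says that the atoms of $T_tQ_t$ never lose mass. In particular, the heaviest atom $z$ of $Q_{t_0}$ satisfies
$$Q_t(\{z\})\ge\frac1{t_0T_t}\qquad(t\ge t_0). \tag{2}$$

## 4 Theoretical Results

We begin with two elementary facts, proved in Appendix A.

**Lemma 4 (Descent).** A run that does not overshoot satisfies $e_t^2-e_{t+1}^2\ge\gamma_t^2D_t^2$. Under (L) or (G), moreover, $e_n^2\le R^2/(\beta n)$, and $J(r_t)\le R^2\gamma_t/\beta$ whenever $\gamma_t<1$.

**Lemma 5 (Cost of an Atom).** For a Sobolev kernel and a target with bounded density, $Q_t(\{z\})\lesssim e_t^{2\kappa}$ for every $z$.

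### 4.1 Analysis of General Kernels

**Theorem 6.** Consider any run that does not overshoot, and suppose $\sigma>0$.

(a) If $\mu$ is not a countable convex combination of points of $\phi(\mathcal X)$, then $\sum_ne_n/\sqrt n=\infty$. Hence, for every $\varepsilon>0$, we have $e_n\ge n^{-1/2}(\log n)^{-1-\varepsilon}$ infinitely often.

(b) For a Sobolev kernel of any smoothness on $\mathbb R^d$ or $\mathbb T^d$, and any target with bounded density,
$$\liminf_{N\to\infty}\frac1{\log N}\sum_{n\le N}e_n^2\ \ge\ \kappa^2\sigma^2 .$$
In particular, $\limsup_n\sqrt n\,e_n\ge\kappa\sigma$.

For the uniform target on $\mathbb T^d$, Monte Carlo has mean squared error exactly $\sigma^2/n$. In this averaged sense, line search can improve on it only by the constant factor $\kappa^2$.

### 4.2 Proof Sketch of Theorem 6

Lemma 4 gives $\sum_{t\ge n}\gamma_t^2\lesssim e_n^2$. If the series in (a) converged, the steps would be summable and $Q_t$ would converge to a purely atomic representation of $\mu$. For (b), Lemma 5 and (2) show that the steps must sum to about $\kappa\log N$ before the error can reach $N^{-1/2}$. The Cauchy–Schwarz inequality turns this into the stated bound. Appendix B has the details.

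### 4.3 Analysis of Rough Sobolev Kernels

Our main theorem holds at every iteration and for every choice of weights.

**Theorem 7.** Under Assumption 2 and rule (L) or (G), for all $n\ge1$,
$$n^{-1/2}\ \lesssim\ e_n^\star\ \le\ e_n\ \lesssim\ n^{-1/2}.$$
Furthermore:

(a) $\sum_{t<n}\gamma_t=\kappa\log n+O(1)$;

(b) the largest weight of $Q_n$ is $\asymp n^{-\kappa}$;

(c) some ball of radius $\gtrsim n^{-1/(2s+d)}$ contains none of $x_1,\dots,x_n$.

The constants do not depend on $x_1$ or on how ties are broken.

Part (a) says that line search behaves on average like the schedule $\kappa/t$. This is exactly the critical schedule.

**Theorem 8.** Under Assumption 2 and rule (O):

(a) if $\omega\le\kappa$, then $e_n\gtrsim n^{-\omega/(2\kappa)}\ge n^{-1/2}$;

(b) if $\omega>\kappa$, then $q(\omega)=(1-\theta)\min\{2\omega,1\}+2\theta$ exceeds $1$, and $e_n=O(n^{-q/2})$ for every $q<q(\omega)$.

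We do not claim that the exponent in (b) is sharp. Its role is to locate the threshold and to separate the two step rules of Bach et al. (2012) by a power of $n$.

### 4.4 Proof Sketch of Theorems 7 and 8

The first step bounds the dual iterate by the dual objective. Let $S_t=1+\sum_{t_0\le i<t}\eta_i^2$.

**Lemma 9 (Interpolation).** Under Assumption 2 and any of (L), (G), (O), for $t\ge t_0$,
$$\|w_t\|^2\lesssim S_t\qquad\text{and}\qquad\|w_t\|^2\lesssim S_t^{1-\theta}J(w_t)^{2\theta}.$$

Theorem 8 follows from this lemma and Lemma 5. Under line search we also have $J(w_t)\lesssim\eta_t$, and a recursion over the periods in which $T_t$ doubles gives the next bound. Here $t_0$ is the constant fixed at the start of Appendix C.

**Lemma 10 (Early Nodes Dominate).** Under Assumption 2 and (L) or (G), $e_n^2\asymp T_n^{-1/\kappa}\asymp1/n$ for $n\ge t_0$.

By (2), the atom $z$ is therefore always as heavy as Lemma 5 permits. Such an atom keeps new nodes away.

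**Lemma 11 (Exclusion).** Under Assumption 2, let $\rho=e_t^{2/(2s+d)}$. Suppose that $Q_t(\{z\})\ge c_0\rho^d$, and that $x$ maximizes the function $r_t+\varepsilon\mu$, where $0\le\varepsilon\le C_0e_t$. Then $\operatorname{dist}(x,z)\ge c\rho$, where $c>0$ depends only on $c_0$, $C_0$, the kernel and $p$.

A bump function inside the resulting hole vanishes at every node, which bounds $e_n^\star$ from below. Complete proofs are in Appendices C and D.

### 4.5 Applications to Concrete Examples

For the periodic Laplace kernel, Theorem 7 gives Bayesian quadrature on line-search nodes an error of order $n^{-1/2}$. On random nodes the error is $n^{-1/2-1/(2d)}$ up to logarithms. For $d=s=1$ the comparison is $n^{-1/2}$ against $n^{-1}$, and line search leaves a gap of length at least of order $n^{-1/3}$.

Theorem 6(a) applies well beyond Sobolev kernels.

**Corollary 12 (Standard Kernels).** Let $k$ be a Gaussian, Matérn or inverse multiquadric kernel on $\mathbb R^d$, and let $P$ not be purely atomic. For no $\varepsilon>0$ does a run that does not overshoot achieve $e_n=O(n^{-1/2-\varepsilon})$.

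*Proof.* These kernels embed probability measures injectively (Sriperumbudur et al., 2010), so $\mu$ has no purely atomic representation. The function $\|\phi(x)-\mu\|^2$ is positive and continuous, and tends to $k(0)+\|\mu\|^2$ at infinity. Hence $\sigma>0$. ∎

**Corollary 13 (Greedy Neural Networks).** Let $\mathcal H=L^2((0,1)^d)$, and let $\phi(\mathcal X)$ consist of the functions $y\mapsto\pm(v\cdot y+v_0)_+$ with $|v|=1$ and $|v_0|\le B$. The conclusion of Corollary 12 holds for every non-affine $C^2$ function $\mu$ in their closed convex hull.

*Proof.* The distributional Hessian of a countable convex combination is a finite measure carried by countably many hyperplanes. If it is also a continuous function, it vanishes. So $\mu$ is not such a combination, and $\sigma>0$ because $\phi(\mathcal X)$ is compact. ∎

This covers the relaxed greedy algorithm of Jones (1992) with optimized steps. The orthogonal greedy algorithm attains $n^{-1/2-3/(2d)}$ on this dictionary (Siegel and Xu, 2022).

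## 5 Conclusion

Line search makes Frank–Wolfe quadrature exponentially fast in finite dimensions, yet holds it at the Monte Carlo exponent for the usual infinite-dimensional kernels. For rough periodic Sobolev kernels we have determined the rate at every iteration and shown that reweighting cannot improve it. For smoother kernels and on $\mathbb R^d$, Theorem 6 settles the exponent of $e_n$, but the rate of $e_n^\star$ remains open.

## Appendix A. Proofs of Lemmas 4 and 5

**Proof of Lemma 4.** With $G_t=\langle r_t,\phi(x_{t+1})-g_t\rangle$, we have
$$e_t^2-e_{t+1}^2=2\gamma_tG_t-\gamma_t^2D_t^2 .$$
If $0<\gamma_t\le\gamma_t^*$, then $\gamma_tD_t^2\le G_t$. The decrease is therefore at least $\gamma_tG_t\ge\gamma_t^2D_t^2$.

For the other claims we may assume $e_t>0$. Under (L), $G_t=J(r_t)+e_t^2$. Since $e_t^2\le G_t\le e_tD_t$, we get $e_t\le D_t$ and $G_t\le D_t^2$, so $\gamma_t^*=G_t/D_t^2$. Hence $\gamma_t\ge\beta G_t/R^2$, which bounds $J(r_t)$, and
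$$e_t^2-e_{t+1}^2\ge\beta\big(J(r_t)+e_t^2\big)^2/R^2. \tag{3}$$

Rule (G) decreases the error at least as much as exact line search would, so it satisfies (3) with $\beta=1$. When $\gamma_t<1$, its decrease equals $\gamma_t^2D_t^2\le\gamma_t^2R^2$, and (3) gives $J(r_t)\le R^2\gamma_t$.

Finally, (3) implies $e_{t+1}^{-2}\ge e_t^{-2}+\beta/R^2$. Together with $e_1\le R$, this gives the rate. ∎

**Proof of Lemma 5.** Let $a=Q_t(\{z\})>0$, and let $f$ be the bump of Lemma 14(a) with center $z$ and radius $\rho=ca^{1/d}$. For small $c$,
$$\int f\,dQ_t-\int f\,dP\ge a-C\rho^d\ge a/2 .$$
Thus $e_t\ge a/(2\|f\|)\gtrsim a^{1/2+s/d}=a^{1/(2\kappa)}$. ∎

## Appendix B. Proof of Theorem 6

The errors are nonincreasing, and both claims are trivial unless $e_t\to0$. Fix $\varepsilon\in(0,1/4]$, and choose $t_0$ with $e_{t_0}\le\varepsilon\sigma$. For $t\ge t_0$ we have $D_t\ge(1-\varepsilon)\sigma$, so Lemma 4 gives
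$$(1-\varepsilon)^2\sigma^2\sum_{i\ge t}\gamma_i^2\le e_t^2,\qquad\gamma_t\le\tfrac13 . \tag{4}$$

**Part (a).** Suppose that $\sum_ne_n/\sqrt n<\infty$. By monotonicity, $\sum_j2^{j/2}e_{2^j}<\infty$. For $2^j\ge t_0$, (4) and Cauchy–Schwarz give
$$\sum_{2^j\le t<2^{j+1}}\gamma_t\lesssim2^{j/2}e_{2^j}.$$
Hence $\sum_t\gamma_t<\infty$. The weight vectors of $Q_t$ and $Q_{t+1}$ differ by at most $2\gamma_t$ in $\ell^1$, so they converge in $\ell^1$ to a probability vector $(a_i)$. Since $\phi$ is bounded, $\mu=\lim g_t=\sum_ia_i\phi(x_i)$. This contradicts the hypothesis.

**Part (b).** If $Ne_N^2\ge\log^2N$, then $\sum_{n\le N}e_n^2\ge\log^2N$, which suffices. Otherwise, (2) and Lemma 5 give
$$\log T_N\ge\kappa\log(N/\log^2N)-O(1).$$
Since $-\log(1-\gamma)\le\gamma+\gamma^2$ for $\gamma\le1/3$, and $\sum_t\gamma_t^2<\infty$, it follows that
$$\sum_{t=t_0}^N\gamma_t\ge(\kappa-o(1))\log N .$$
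Summing (4) and applying Cauchy–Schwarz,
$$\sum_{n=t_0}^Ne_n^2\ge(1-\varepsilon)^2\sigma^2\sum_{t=t_0}^N(t-t_0+1)\gamma_t^2\ge\frac{(1-\varepsilon)^2\sigma^2}{1+\log N}\Big(\sum_{t=t_0}^N\gamma_t\Big)^2 .$$
Let $N\to\infty$ and then $\varepsilon\to0$. ∎

## Appendix C. Proof of Theorem 7

Under Assumption 2, the embedding is injective and $P$ has no atoms. Hence $e_t>0$, and $\sigma>0$ by compactness. Each $r_t$ has Lebesgue mean zero, and $\mu=k*p$ is $C^2$.

For (L) and (G), take $t_0=\lceil16R^2/(\beta\sigma^2)\rceil$. By Lemma 4, (4) then holds with $\varepsilon=1/4$. For (O), take $t_0=1$.

We first record how the nodes are chosen. Under (G), (3) gives $\gamma_t>0$. Since $k(x,x)$ is constant, $x_{t+1}$ maximizes $\mu-(1-\gamma_t)g_t=(1-\gamma_t)r_t+\gamma_t\mu$. Thus for $t\ge t_0$,
$$x_{t+1}\ \text{maximizes}\ \ w_t+\vartheta\eta_t\mu, \tag{5}$$
where $\vartheta=1$ under (G) and $\vartheta=0$ under (L) and (O).

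### C.1 Proof of Lemma 9

Write $J_t=J(w_t)$, $v_t=\phi(x_{t+1})-\mu$ and $u_t=\max w_t-w_t\ge0$. Then $J_t=\int u_tp\,dx$. As $p$ is bounded below,
$$\int u_t\,dx\lesssim J_t,\qquad|\widehat{w_t}(\xi)|=|\widehat{u_t}(\xi)|\lesssim J_t\quad(\xi\ne0). \tag{6}$$

*Total norm.* By (5), $\langle w_t,v_t\rangle\ge J_t-2\eta_t\|\mu\|_\infty$. Therefore (1) gives
$$\|w_{t+1}\|^2\le\|w_t\|^2-2\eta_tJ_t+C\eta_t^2 .$$
Summing, and using $\|w_{t_0}\|\le R$,
$$\|w_t\|^2+\sum_{t_0\le i<t}\eta_iJ_i\lesssim S_t . \tag{7}$$
This proves the first claim.

*High frequencies.* For $0<h\le1$, let $A_h=I-e^{h\Delta}$, which is self-adjoint on $\mathcal H$, and set
$$M_h(w)=\langle w,A_hw\rangle=\sum_\xi\big(1-e^{-4\pi^2h|\xi|^2}\big)\frac{|\widehat w(\xi)|^2}{\lambda(\xi)} .$$
Both $v_t$ and $w_{t_0}$ have Fourier coefficients bounded by $2\lambda(\xi)$. By Lemma 14(b), $M_h(v_t)$ and $M_h(w_{t_0})$ are $\lesssim h^{\alpha/2}$. From (1),
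$$M_h(w_{t+1})-M_h(w_t)=-2\eta_t(A_hw_t)(x_{t+1})+2\eta_t\int(A_hw_t)\,p\,dx+\eta_t^2M_h(v_t).$$

The operator $e^{h\Delta}$ averages against a probability density, so $A_hf\ge0$ at any maximizer of $f$. By (5),
$$(A_hw_t)(x_{t+1})\ge-\eta_t\|A_h\mu\|_\infty\ge-\eta_th\|\Delta\mu\|_\infty .$$
Since $\int A_hp\,dx=0$, (6) gives
$$\int(A_hw_t)\,p\,dx=-\int u_t\,A_hp\,dx\le h\|\Delta p\|_\infty\int u_t\,dx\lesssim hJ_t .$$
As $h\le h^{\alpha/2}$, each increment of $M_h$ is at most $Ch^{\alpha/2}(\eta_t^2+\eta_tJ_t)$. By (7),
$$M_h(w_t)\lesssim h^{\alpha/2}S_t .$$

*Interpolation.* Use this bound for $|\xi|>h^{-1/2}$, and (6) for the other nonzero frequencies. Then
$$\|w_t\|^2\lesssim h^{\alpha/2}S_t+h^{-(2s+d)/2}J_t^2 .$$
We have $J_t>0$, since otherwise (6) would give $w_t=0$. If $J_t^2\le S_t$, the choice $h=(J_t^2/S_t)^{1/(2s)}$ proves the second claim. If $J_t^2>S_t$, the second claim follows from the first. ∎

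### C.2 Proof of Lemma 10

By (2), Lemma 5 and Lemma 4,
$$T_n^{-1/\kappa}\lesssim e_n^2\lesssim1/n. \tag{8}$$
In particular, $T_n\to\infty$. It remains to prove $T_n^{1/\kappa}\lesssim n$.

*Epochs.* Let $t_{j+1}$ be the first $t$ with $T_t\ge2T_{t_j}$. Put
$$I_j=[t_j,t_{j+1}),\qquad\tau_j=T_{t_j},\qquad E_j=\|w_{t_j}\|^2=\tau_j^2e_{t_j}^2,\qquad\Sigma_j=S_{t_j}.$$
Since $\gamma_t\le1/3$, we have $2\tau_j\le\tau_{j+1}\le3\tau_j$. From (4) and the definition of $\eta_t$,
$$\sum_{t\in I_j}\eta_t^2\le9\tau_j^2\sum_{t\in I_j}\gamma_t^2\lesssim E_j,\qquad\sum_{t\in I_j}\eta_t\ge\tau_j . \tag{9}$$

Hence some $t\in I_j$ has $\eta_t\lesssim E_j/\tau_j$. At this time, Lemma 4 gives $J(w_t)\lesssim\gamma_tT_t\le\eta_t$. The errors are nonincreasing, so also $E_{j+1}\le9\|w_t\|^2$. Lemma 9 and (9) now yield
$$E_{j+1}\lesssim\Sigma_{j+1}^{1-\theta}(E_j/\tau_j)^{2\theta},\qquad\Sigma_{j+1}\le\Sigma_j+CE_j,\qquad E_j\lesssim\Sigma_j . \tag{10}$$

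*The sums $\Sigma_j$ are bounded.* By (10),
$$\frac{E_{j+1}}{\Sigma_{j+1}}\lesssim\Big(\frac{E_j^2}{\tau_j^2\Sigma_{j+1}}\Big)^\theta\lesssim e_{t_j}^{2\theta},\qquad\text{so}\qquad\frac{\Sigma_{j+2}}{\Sigma_{j+1}}\le1+Ce_{t_j}^{2\theta}.$$
Since $t_j>j$, (8) gives $e_{t_j}^2\lesssim1/(j+1)$. These ratios therefore tend to one, and $\Sigma_j\lesssim2^j$. As $\tau_j\ge2^j$, the error bound improves to
$$e_{t_j}^2\lesssim\Sigma_j/\tau_j^2\lesssim2^{-j}.$$
The product of the ratios now converges, so $\Sigma_j\lesssim1$.

*The error in terms of $T$.* Let $Y_j=E_j\tau_j^{\alpha/d}$. Since $2\theta(1+\alpha/d)=\alpha/d$, (10) becomes $Y_{j+1}\lesssim Y_j^{2\theta}$. Because $2\theta<1$ and $Y_0\le R^2$, the sequence $Y_j$ is bounded. Using $2+\alpha/d=1/\kappa$, we obtain
$$e_{t_j}^2\lesssim\tau_j^{-1/\kappa}.$$

*Counting steps.* By (9), $\sum_{t\in I_j}\gamma_t\ge\tau_j/\tau_{j+1}\ge1/3$. Cauchy–Schwarz and (4) give
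$$|I_j|\gtrsim e_{t_j}^{-2}\gtrsim\tau_j^{1/\kappa}.$$
For $n\in I_{j+1}$ we have $n\ge|I_j|$ and $T_n\le9\tau_j$, so $T_n^{1/\kappa}\lesssim n$. For $n\in I_0$ this is immediate. ∎

### C.3 Proof of Lemma 11

Drop the index $t$, and let $a=Q(\{z\})$ and $L=b^2-\Delta$. Note that $e=\rho^{s+d/2}$ and $\rho\lesssim1$.

The function $r+\varepsilon\mu$ has nonnegative mean, so its maximum is nonnegative. Hence, whenever $V$ is convolution with a nonnegative kernel of mass at most one,
$$(I-V)(r+\varepsilon\mu)(x)\ge0. \tag{11}$$

**Case $s\ge1$.** Let $0<h\le\rho^2$, and suppose that $\operatorname{dist}(x,z)^2\le h$. We show that $h\gtrsim\rho^2$, which proves the claim.

Apply (11) with $V=e^{-hL}$. Since $s+d/2>2s-2$,
$$(I-e^{-hL})r(x)\ge-\varepsilon h\|L\mu\|_\infty\ge-Ch\rho^{2s-2}. \tag{12}$$
On each nonzero frequency, $\Gamma(s)L^{-s}=\int_0^\infty\tau^{s-1}e^{-\tau L}d\tau$. The Fourier series converge absolutely because $\sum_\xi\lambda(\xi)<\infty$. Therefore
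$$\Gamma(s)\,(I-e^{-hL})r(x)=\int_0^\infty m(\tau)\,e^{-\tau L}(P-Q)(x)\,d\tau, \tag{13}$$
where $m(\tau)=\tau^{s-1}-(\tau-h)^{s-1}\mathbf 1\{\tau>h\}$. Since $s\ge1$,
$$m\ge0,\qquad\int_0^{\rho^2}m\,d\tau\le h\rho^{2s-2},\qquad m(\tau)\lesssim h\tau^{s-2}\quad(\tau\ge h).$$

We split (13) into three parts.

1. On $\tau\le\rho^2$, the measure $P$ contributes at most $\|p\|_\infty h\rho^{2s-2}$.
2. On $\tau\le\rho^2$, every atom of $Q$ contributes negatively. Keep only the atom $z$ and the range $\tau\in[h/2,h]$. There $m(\tau)\gtrsim h^{s-1}$. The periodic heat kernel dominates the Euclidean one, so $e^{-\tau L}\delta_z(x)\gtrsim h^{-d/2}$. This part is at most $-cah^{\alpha/2}$.
3. On $\tau>\rho^2$, Cauchy–Schwarz and Lemma 14(c) give $|e^{-\tau L}(P-Q)(x)|\lesssim\|r\|\,\tau^{-(2s+d)/4}$. This part is at most
$$Ch\rho^{s+d/2}\int_{\rho^2}^\infty\tau^{\alpha/4-2}\,d\tau\lesssim h\rho^{2s-2}.$$

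Comparing with (12) gives $ah^{\alpha/2}\lesssim h\rho^{2s-2}$. With $a\ge c_0\rho^d$, this reads $(h/\rho^2)^{1-\alpha/2}\gtrsim1$. Since $\alpha<2$, we conclude that $h\gtrsim\rho^2$.

**Case $s<1$.** Here $d=1$. For $0<\ell\le1$, let $U$ denote the operator $(\ell^{-2s}+L^s)^{-1}$ and also its convolution kernel. By Lemma 14(d), (11) applies to $V=\ell^{-2s}U$.

We have $I-V=UL^s$ and $L^sr=P-Q$. Also $L^s\mu$ equals $p$ if $b>0$ and $p-1$ if $b=0$. Hence (11) gives
$$a\,U(x-z)\le(1+\varepsilon)\|p\|_\infty\,\ell^{2s}.$$
Summing the Fourier coefficients of $U$ over $|\xi|\le1/\ell$ shows that $U(0)\gtrsim\ell^\alpha$. By Lemma 14(b),
$$U(0)-U(y)\le\sum_{\xi\ne0}\lambda(\xi)(1-\cos2\pi\xi y)\lesssim|y|^\alpha .$$
So for a small constant $c_1$, the inequality $\operatorname{dist}(x,z)\le c_1\ell$ implies $a\ell^\alpha\lesssim\ell^{2s}$, that is, $a\lesssim\ell$. Taking $\ell$ to be a small enough multiple of $\rho$ contradicts $a\ge c_0\rho$. ∎

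### C.4 Completion of the Proof

Lemma 10 gives $T_n\asymp n^\kappa$. Since $\sum_t\gamma_t^2\lesssim1$, this proves (a). Part (b) follows from (2), Lemma 5 and Lemma 10.

Let $\rho_t=e_t^{2/(2s+d)}$, and let $z$ be the atom in (2). For $t\ge t_0$, Lemma 10 gives
$$Q_t(\{z\})\gtrsim T_t^{-1}\gtrsim\rho_t^d .$$
By (5), $x_{t+1}$ maximizes $r_t+\varepsilon_t\mu$ with $\varepsilon_t=\vartheta\gamma_t/(1-\gamma_t)$, and $\varepsilon_t\lesssim e_t$ by (4). Lemma 11 therefore yields
$$\operatorname{dist}(x_{t+1},z)\ge c\rho_t\ge c\rho_n\qquad(t_0\le t<n).$$

Decrease $c$ so that $c\rho_n<1/2$ for all $n$. For $n\ge t_0$, the open ball of radius $c\rho_n$ about $z$ contains at most $t_0$ of the first $n$ nodes. It also contains $t_0+1$ disjoint open balls of radius $c\rho_n/(t_0+1)$. One of them contains no node, which proves (c).

Let $f$ be the bump of Lemma 14(a) on this empty ball. It is orthogonal to $\phi(x_1),\dots,\phi(x_n)$, so
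$$e_n^\star\ge\frac{\int fp\,dx}{\|f\|}\gtrsim\rho_n^{s+d/2}=e_n\gtrsim n^{-1/2}.$$
The upper bound is Lemma 4. For $n<t_0$, parts (a) and (b) are trivial, while (c) and the lower bound follow from the case $n=t_0$. No constant above depends on $x_1$ or on tie-breaking. ∎

## Appendix D. Proof of Theorem 8

Here $T_t\asymp t^\omega$ and $\eta_t=\omega T_t/t$. Part (a) follows from (2) and Lemma 5.

For (b), direct computation gives $2\kappa(1-\theta)+2\theta=1$. Since $\kappa<1/2$, we have $1<q(\omega)\le1+\theta<2$ whenever $\omega>\kappa$.

Fix $q\in(1,q(\omega))$ and set $y_t=t^qe_t^2$. We have $S_t/T_t^2\lesssim t^{-\min\{2\omega,1\}}\log(2t)$, so Lemma 9 gives
$$e_t^2\lesssim(S_t/T_t^2)^{1-\theta}J(r_t)^{2\theta}\lesssim t^{-q}\big(tJ(r_t)\big)^{2\theta}.$$
As $2\theta<1$, it follows that $tJ(r_t)\gtrsim y_t$ whenever $y_t\ge1$. The update of $r_t$ also gives
$$e_{t+1}^2\le e_t^2-2\gamma_t(1-\gamma_t)J(r_t)+\gamma_t^2R^2 .$$

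Hence there are constants $c,Y>0$ such that $y_t\ge Y$ implies
$$e_{t+1}^2\le e_t^2-cy_t/t^2=e_t^2(1-ct^{q-2}).$$
In that case $y_{t+1}\le y_t$ for all large $t$, because $q>1$. If instead $y_t<Y$, then $y_{t+1}\le4(Y+\omega^2R^2)$, because $q<2$. Thus $y_t$ is bounded. ∎

## Appendix E. Auxiliary Results

**Lemma 14.** Consider a Sobolev kernel, on $\mathbb T^d$ in parts (b)–(d).(a) Fix a smooth $\zeta$ supported in the open unit ball, with $0\le\zeta\le\zeta(0)=1$. For $\rho\le1/2$, the function $f=\zeta((\cdot-z)/\rho)$ satisfies $\|f\|\lesssim\rho^{d/2-s}$ and $\int f\,dx\asymp\rho^d$.

(b) If $\alpha<2$, then $\sum_\xi\lambda(\xi)\min\{1,h|\xi|^2\}\lesssim h^{\alpha/2}$ for $0<h\le1$.

(c) For all $\tau>0$, $\sum_{\xi\ne0}e^{-8\pi^2\tau|\xi|^2}/\lambda(\xi)\lesssim\tau^{-(2s+d)/2}$.

(d) If $s<1$ and $\Lambda>0$, then $\Lambda(\Lambda+L^s)^{-1}$ is convolution with a nonnegative kernel of mass at most one.

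*Proof.* Part (a) follows from $|\widehat f(\xi)|=\rho^d|\widehat\zeta(\rho\xi)|$ and the rapid decay of $\widehat\zeta$. Parts (b) and (c) follow by summing over the shells $2^j\le|\xi|<2^{j+1}$, each of which has $O(2^{jd})$ points.

For (d), Bochner subordination writes $e^{-tL^s}$ as an average of the operators $e^{-\tau L}$, whose kernels are nonnegative with mass at most one. The operator in question is $\int_0^\infty\Lambda e^{-\Lambda t}e^{-tL^s}dt$, which is again such an average. ∎

## References

- F. Bach, S. Lacoste-Julien, G. Obozinski. On the equivalence between herding and conditional gradient algorithms. ICML, 2012.
- D. Bilyk, L. Kryvonos, R. Matzke, E. Saff. Energy, polarization, and separation of greedy sequences for Riesz and Green kernels. arXiv:2604.14326, 2026.
- F.-X. Briol, C. Oates, M. Girolami, M. Osborne. Frank–Wolfe Bayesian quadrature. NeurIPS, 2015.
- M. Canon, C. Cullum. A tight upper bound on the rate of convergence of Frank–Wolfe algorithm. SIAM J. Control, 1968.
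- Y. Chen, M. Welling, A. Smola. Super-samples from kernel herding. UAI, 2010.
- B. Dahlberg. On the distribution of Fekete points. Duke Math. J., 1978.
- K. B. Denktaş. Logarithmic growth of Bernoulli energy for greedy sequences on the circle. arXiv:2612.03754, 2026.
- J. Dunn. Convergence rates for conditional gradient sequences generated by implicit step length rules. SIAM J. Control Optim., 1980.
- M. Ehler, M. Gräf, C. Oates. Optimal Monte Carlo integration on closed manifolds. Statistics and Computing, 2019.
- Greedy kernel quadrature: entropy-based rates and optimal convergence of sequential Bayesian quadrature. arXiv:2612.30488, 2026.
- S. Grünewälder. Compressed empirical measures (in finite dimensions). arXiv:2204.08847, 2022.
- F. Huszár, D. Duvenaud. Optimally-weighted herding is Bayesian quadrature. UAI, 2012.
- M. Jaggi. Revisiting Frank–Wolfe. ICML, 2013.
- L. Jones. A simple lemma on greedy approximation in Hilbert space. Ann. Statist., 1992.
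- E. Novak. *Deterministic and Stochastic Error Bounds in Numerical Analysis.* Springer, 1988.
- L. Pronzato. Performance analysis of greedy algorithms for minimising a maximum mean discrepancy. Statistics and Computing, 2023.
- J. Siegel, J. Xu. Optimal convergence rates for the orthogonal greedy algorithm. IEEE Trans. Inf. Theory, 2022.
- B. Sriperumbudur, A. Gretton, K. Fukumizu, B. Schölkopf, G. Lanckriet. Hilbert space embeddings and metrics on probability measures. JMLR, 2010.
- K. Tsuji, K. Tanaka, S. Pokutta. Pairwise conditional gradients without swap steps and sparser kernel herding. ICML, 2022.
- M. Welling. Herding dynamical weights to learn. ICML, 2009.
- E. Wirth, T. Kerdreux, S. Pokutta. Acceleration of Frank–Wolfe algorithms with open-loop step-sizes. AISTATS, 2023.
- P. Wolfe. Convergence theory in nonlinear programming. In *Integer and Nonlinear Programming*, 1970.
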